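# Auditing Personalized Interventions on Many Attributes at Once: Tractability and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a personalized intervention reaches those it would help, at equal rates across groups, cannot be read off an experiment. Kallus and Zhou gave sharp bounds on such disparities for one protected attribute when the probability of harm is at most $B$. We determine how far their bounds can be improved when many attributes are audited on one population. Let $\Gamma$ be the factor to within which responder probabilities are known, which is at most $1+B/\tau$ for effects of size at least $\tau$, and let $\delta=(\Gamma-1)/(\Gamma+1)$. Every attribute on its own can be consistent with perfect parity while the data prove a disparity arbitrarily close to $\delta$, and this is the worst case. For any number of binary attributes, we compute the sharp joint bound to any accuracy by linear programming. For attributes with more levels, we compute it to within a factor $1+\delta=2\Gamma/(\Gamma+1)$. Our main result is that this factor is exactly optimal. For every rational $\Gamma>1$, any smaller factor is NP-hard to attain, even with three levels per attribute and identical outcome distributions for all individuals.

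## 1 Introduction

Job training, housing support and preventive care are increasingly allocated by predicted benefit. It is natural to ask whether *responders*, the people who succeed if and only if they receive the intervention, are selected at the same rate in every protected group. Responder status is never observed. Kallus and Zhou [1] showed that these true positive rates are identified when the intervention harms no one, and derived sharp closed-form bounds when harm is limited. If the smallest disparity allowed by the bounds is positive, the auditor has proof of unequal access.

Their analysis uses the fact that the groups of one attribute are disjoint, so that the unknowns can be chosen separately in each. Audits, however, cover several attributes, and the case study in [1] examines nationality, gender and age in turn. The pattern of harm that would explain away a disparity by age may contradict the pattern that would explain away a disparity by gender. A joint audit can therefore prove more than separate audits can.

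In this paper, we determine how much more, and how much of the gain an efficient procedure can obtain. We first find the largest disparity that separate audits can miss entirely. We then uncover a convex structure that recovers the sharp joint bound for binary attributes, and give a linear relaxation for general attributes that loses a factor $2\Gamma/(\Gamma+1)$. Finally, we prove that no polynomial-time audit loses less unless P = NP. The matching constant comes from an instance of Simpson's paradox: averaging two nearly fair explanations of the data can inflate the disparity by exactly this factor.

## 2 Problem Setup

We use the model of [1], with binary potential outcomes $Y(0),Y(1)$ and ignorable treatment assignment. The observable distribution is taken as known. An instance lists, in rational numbers:

- a finite set $\mathcal X$ of covariate cells, with probabilities $w_x>0$;
- the means $\mu_t(x)=\mathbb P(Y(t)=1\mid X=x)$, whose difference is $\tau(x)=\mu_1(x)-\mu_0(x)$;
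- a policy $Z:\mathcal X\to\{0,1\}$, which *selects* the cells with $Z(x)=1$; and
- attributes $\mathcal A_1,\dots,\mathcal A_k$, each a partition of $\mathcal X$ into *groups*, or levels.

Write $p_{ij}(x)=\mathbb P(Y(0)=i,Y(1)=j\mid X=x)$.

**Assumption 1** ($B$-relaxed monotonicity [1]). $p_{10}(x)\le B$ for all $x$.

We assume that the data do not refute this, that is, $\tau\ge -B$. Let $q_x=w_xp_{01}(x)$ be the responder mass of cell $x$. We have $p_{01}=\tau+p_{10}$, $p_{11}=\mu_0-p_{10}$ and $p_{00}=1-\mu_1-p_{10}$. The possible vectors $q$ therefore form exactly the box $Q=\prod_x[\ell_x,u_x]$, where

$$\ell_x=w_x\max\{\tau(x),0\},\qquad u_x=w_x\big(\tau(x)+\min\{B,\mu_0(x),1-\mu_1(x)\}\big).$$

For a set of cells $G$, write $q(G)=\sum_{x\in G}q_x$, and let $G^1$ be the selected cells of $G$.

**Assumption 2.** Every group $G$ has $\ell(G)>0$ and $u(G)\le\Gamma\,\ell(G)$.

If every group has average treatment effect at least $\tau_{\min}>0$, this holds with $\Gamma=1+B/\tau_{\min}$. Throughout, we write

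$$\kappa=\Gamma-1,\qquad \delta=\frac{\Gamma-1}{\Gamma+1}.$$

The true positive rate of a group, the disparity of an attribute, and the overall disparity are

$$\mathrm{TPR}_G(q)=\frac{q(G^1)}{q(G)},\qquad D_j(q)=\max_{G,H\in\mathcal A_j}\big(\mathrm{TPR}_G(q)-\mathrm{TPR}_H(q)\big),\qquad D(q)=\max_jD_j(q).$$

### 2.1 Interpreting Joint and Separate Audits

The largest possible value of $D$ can be computed one attribute at a time, because maxima commute. For the smallest possible value we must distinguish

$$D^{\rm sep}=\max_j\min_{q\in Q}D_j(q)\ \le\ D^*=\min_{q\in Q}\max_jD_j(q).$$

The closed forms of [1, Proposition 5] give $D^{\rm sep}$. The sharp lower bound is $D^*$. The data and Assumption 1 prove that some attribute violates a tolerance $d$ if and only if $D^*>d$, although they need not reveal which attribute.

Auditing the intersections of all the attributes answers a different question, since intersections can differ while every listed attribute is at parity.

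### 2.2 Realizing Examples

Rates are unchanged by rescaling $q$, so we describe examples by their boxes. A cell is *free* if its range is $[m,\Gamma m]$ for some $m>0$, and *fixed* if its range is $\{m\}$.

Any box of such cells can be realized for any $B>0$. Choose $\tau>0$ with $\kappa\tau\le B$ and $(1+2\kappa)\tau\le1$, and take weights proportional to $m$. Set $(\mu_0,\mu_1)=(\kappa\tau,\Gamma\tau)$ in free cells and $(0,\tau)$ in fixed cells. This box does not change when $B$ is raised to 1. If we also halve both means and double the weights in unselected cells, the box is only rescaled, and $Z$ becomes a strict threshold rule in $\tau(x)$. All our examples thus apply to efficient policies too.

An instance is *homogeneous* if every cell has range $[1,\Gamma]$. Equal weights and any constant means $0<\mu_0<\mu_1<1$ give such an instance, with $\Gamma=1+\min\{B,\mu_0,1-\mu_1\}/\tau$.

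## 3 Related Work

Disparity bounds have also been developed for an unobserved protected class [2] and for confounded labels [3, 4]. These works compare the groups of a single attribute.

The observation that one hidden bias must explain all findings simultaneously is due to Fogarty and Small [5], who study multiple outcomes in matched designs; see also [6]. We borrow this minimax viewpoint. Our objective is a maximum of differences of ratios with unknown denominators, and is not convex. Qi and Xiong [7] characterize when sharp bounds on two potential-outcome means combine into a sharp bound on their difference.

Kearns et al. [8] show that auditing is hard over large, implicitly given families of subgroups. Our groups are listed explicitly, and the audit would be trivial if responders were observed. Boushehrian et al. [9] bound from below the size of sharp analytical bounds in instrumental variable models. Exact optimization of sums of linear ratios over general polytopes is NP-hard [10]. We know of no earlier approximation threshold for joint disparity bounds, or of the separation between two and three levels.

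Several of our tools are standard. Searching over a grid of rates to linearize fairness constraints appears in [11], and our relaxation uses McCormick's inequalities [12]. The lower bound uses Label Cover [13, 14] with the usual list decoding. It has the flavor of promise problems in which a Boolean solution exists and a weaker solution is sought [15, 16]. Proposition 6 applies the boosting argument of [17], also used in [18].

## 4 What Separate Audits Miss

**Proposition 1.** *Let $\Gamma>1$ be rational. Among instances with $u_x\le\Gamma\ell_x$ for all $x$ and $D^{\rm sep}=0$, the supremum of $D^*$ is exactly $\delta$. It is approached by homogeneous instances with binary attributes.*

For example, suppose the permitted harm equals the treatment effect, so that $\Gamma=2$. Separate audits can then all be inconclusive while the data prove a disparity of almost $1/3$. In the construction, each attribute reaches parity through an extreme placement of responders, and every placement is unfavorable for some other attribute.

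### 4.1 Sharp Joint Bounds for Binary Attributes

Fix an accuracy $\zeta$ with $1/\zeta$ an integer, and let $\mathcal T=\{0,\zeta,2\zeta,\dots,1\}$. For a reference rate $t$, define

$$e_G(q,t)=q(G^1)-t\,q(G)=q(G)\big(\mathrm{TPR}_G(q)-t\big),$$

which is linear in $q$. If $t=\mathrm{TPR}_{\mathcal X}(q)$ is the population rate, and $m=q(G)$, $m'=q(G^c)$, then

$$e_G(q,t)=\frac{mm'}{m+m'}\big(\mathrm{TPR}_G(q)-\mathrm{TPR}_{G^c}(q)\big).\tag{1}$$

The function $mm'/(m+m')$ is concave. So once the single number $t$ is fixed, a bound on the disparity of a binary attribute is a convex constraint on $q$. The same $t$ serves all attributes.

**Proposition 2.** *If all attributes are binary, then in time polynomial in the input size and $1/\zeta$ one can compute a number $L$ and a point $\hat q\in Q$ with*

$$L\le D^*\le D(\hat q)\le L+4\zeta.$$

## 5 Joint Bounds for General Attributes

With three levels, the population rate no longer ties the deviation of one group to that of another. Attribute $j$ has disparity at most $\varepsilon$ exactly when its rates lie in a window $[t-(1-a_j)\varepsilon,\ t+a_j\varepsilon]$ around the population rate. Each attribute now has its own unknown position $a_j\in[0,1]$.

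We relax the products of $a_j$ with the group masses. Let $P(t,\varepsilon)$ be the following linear system in $q\in Q$ and $a\in[0,1]^k$. For all $j$ and $G\in\mathcal A_j$,

$$\begin{aligned}e_G(q,t)&\le\varepsilon\min\{a_ju(G),\ q(G)-(1-a_j)\ell(G)\},\\-e_G(q,t)&\le\varepsilon\min\{(1-a_j)u(G),\ q(G)-a_j\ell(G)\}.\end{aligned}\tag{2}$$

**Proposition 3.** *Under Assumption 2, with any number of levels, solving $P(t,\varepsilon)$ for $t,\varepsilon\in\mathcal T$ yields a number $L$ and a point $\hat q\in Q$ with*

$$L\le D^*\le D(\hat q)\le\frac{2\Gamma}{\Gamma+1}\,L+4\zeta.$$

In the parameters of [1], the factor is at most $1+B/(2\tau_{\min}+B)$.

To see where it comes from, take two small groups $G,H$ and a large third group with rate $t$. Consider two explanations of the data, and their average:

| | mass of $G$ | rate of $G$ | mass of $H$ | rate of $H$ | disparity |
|---|---|---|---|---|---|
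| first | $\Gamma$ | $t+\varepsilon$ | $1$ | $t$ | $\varepsilon$ |
| second | $1$ | $t$ | $\Gamma$ | $t-\varepsilon$ | $\varepsilon$ |
| average | $\frac{\Gamma+1}2$ | $t+\frac{\Gamma\varepsilon}{\Gamma+1}$ | $\frac{\Gamma+1}2$ | $t-\frac{\Gamma\varepsilon}{\Gamma+1}$ | $\frac{2\Gamma}{\Gamma+1}\varepsilon$ |

A convex relaxation that accepts the first two rows must accept the third. We next show that this loss binds every efficient method, convex or not.

## 6 Limits of Efficient Auditing

The following is our main result.

**Proposition 4.** *Let $\Gamma>1$ be rational and let $1\le r<2\Gamma/(\Gamma+1)$. There is a rational $d>0$, depending only on $\Gamma$ and $r$, such that it is NP-hard to distinguish*

$$D^*\le d\qquad\text{from}\qquad D^*>rd.$$

*This holds for homogeneous instances in which each attribute has at most three levels.*

For $r>2\Gamma/(\Gamma+1)$ and any fixed $d>0$, Proposition 3 solves the same problem in polynomial time. The threshold is therefore exact at every strength of violation of monotonicity. By Proposition 2, three levels cannot be reduced to two unless P = NP.

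The proof uses the first two rows of the table as the truth values of a Boolean variable. The difficulty is that, for $r$ near the threshold, a disparity of at most $rd$ excludes only a narrow neighborhood of their average, and rounding each variable need not preserve the constraints. We therefore introduce a variable for every *subset* of a set of labels, and use binary attributes to make these variables behave as the probabilities of events. A distribution in which no event has probability near $1/2$ must have a heavy atom, and heavy atoms can be decoded into a labeling.

**Prescribed tolerances and large gaps.** The tolerance in Proposition 4 is a small constant. The difficulty is not confined to small disparities.

**Proposition 5.** *Fix a rational $\Gamma>1$, and consider instances with free and fixed cells and three-level attributes.*

*(a) For every rational $d\in(0,1)$, deciding whether $D^*\le d$ is NP-hard.*

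*(b) If $\zeta>0$ and $\frac12+\zeta<1-3/\sqrt\Gamma$, it is NP-hard to distinguish $D^*\le\frac12+\zeta$ from $D^*\ge1-3/\sqrt\Gamma$.*

**Sensitivity values.** Analysts often report the smallest $B$ at which a finding can be explained away. The boxes of Section 2.2 do not change as $B$ grows. So for any rational $d\in(0,1)$ and any $B_0>0$, it is NP-hard to tell whether tolerance $d$ is compatible with the data already at $B=B_0$, or is refuted even at $B=1$. The joint sensitivity value thus has no efficient constant-factor approximation unless P = NP.

**Large groups.** The hard instances contain small groups. For a constant gap this is necessary, unless P = NP.

**Proposition 6.** *Suppose there are $K$ groups, each with $\ell(G)\ge\nu\,u(\mathcal X)$ for a rational $\nu>0$. Then a point $\hat q\in Q$ with $D(\hat q)\le D^*+\zeta$ can be found by evaluating at most $(4K+1)^{\lceil16/(\nu\zeta)^2\rceil}$ explicit candidates.*

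## 7 Example: Two Attributes

Two attributes already suffice for a substantial gain. Take $B=0.1$ and three strata, each split into a selected and an unselected cell.

| stratum | $(\mu_0,\mu_1)$ | weights (selected, unselected) | responder masses, in units of $1/240$ |
|---|---|---|---|
| 1 | $(0,\ 0.05)$ | $(2/12,\ 1/12)$ | $(2,1)$ |
| 2 | $(0,\ 0.05)$ | $(1/12,\ 2/12)$ | $(1,2)$ |
| 3 | $(0.30,\ 0.35)$ | $(3/12,\ 3/12)$ | $(x,y)\in[3,9]^2$ |

Attribute $j\in\{1,2\}$ compares stratum $j$ with everyone else. The first is at parity when $(x,y)=(9,3)$, and the second when $(x,y)=(3,9)$. Hence $D^{\rm sep}=0$. Yet for every $(x,y)$,

$$D_1+D_2\ge\Big(\frac23-\frac{x+1}{x+y+3}\Big)+\Big(\frac{x+2}{x+y+3}-\frac13\Big)\ge\frac13+\frac1{21},$$

and $D_1=D_2=4/21$ at $(9,9)$. The joint audit proves a disparity of $D^*=4/21\approx0.19$.

## 8 Discussion and Conclusion

The bounds of [1] are sharp for one attribute, and can be strengthened considerably for several. For binary attributes, the whole improvement is available efficiently. With three or more levels, it is available up to the factor $2\Gamma/(\Gamma+1)$ and no further.

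The arguments use only that $Q$ is a box. They apply to true negative rates after replacing $q$ by $w-q$ and $Z$ by $1-Z$, with $\Gamma$ computed for the new box. They also apply to other models that place pointwise intervals on label probabilities, such as that of [3].

Our results concern population bounds and do not address sampling error. The hardness is a worst-case statement about many attributes with small groups, and does not prevent an accurate joint audit of a few attributes. The best approximation factor at a prescribed tolerance, as a function of both $d$ and $\Gamma$, remains open.

## Appendix A Omitted Proofs

### Proof of Proposition 1

Two probabilities with odds $\Gamma\lambda$ and $\lambda/\Gamma$ differ by

$$\phi(\lambda)=\frac{\Gamma\lambda}{1+\Gamma\lambda}-\frac{\lambda}{\Gamma+\lambda}=\frac{\Gamma^2-1}{\Gamma^2+1+\Gamma(\lambda+1/\lambda)}\le\phi(1)=\delta.$$

*Upper bound.* Fix $j$, and take $q\in Q$ under which all groups of $\mathcal A_j$ have the same rate. We have $\ell\le q\le\Gamma\ell$. If the common rate is 0 or 1, it is also the common rate under $\ell$. Otherwise let $\lambda$ be its odds. Under $\ell$, every group of $\mathcal A_j$ has odds in $[\lambda/\Gamma,\Gamma\lambda]$. Thus $D_j(\ell)\le\delta$ for every $j$, and so $D^*\le\delta$.

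*Lower bound.* Let $C$ be a finite set of rationals in $(1/\Gamma,\Gamma)$. For $c\in C$, put $y_c=(c\Gamma-1)/(\Gamma^2-1)$ and $x_c=\Gamma y_c/c$. Then $x_c,y_c\in(0,1)$, and

$$\frac{x_c}{y_c}=\frac\Gamma c,\qquad\frac{1-x_c}{1-y_c}=\frac1{\Gamma c}.$$

Let $n$ be a common denominator of all the $x_c$ and $y_c$. Take $n$ selected and $n$ unselected cells, each with range $[1,\Gamma]$. Include the attribute $\{G,G^c\}$ whenever $G$ has $x_cn$ selected and $y_cn$ unselected cells for some $c\in C$.

For one such attribute, put mass $\Gamma$ on the unselected cells of $G$ and the selected cells of $G^c$, and mass 1 elsewhere. Both groups then have odds $1/c$. Hence $D^{\rm sep}=0$.

Now take any $q\in Q$. Its population odds $c_q$ lie in $[1/\Gamma,\Gamma]$. Choose $c\in C$ nearest to $c_q$, and let $\lambda=c_q/c$. Let $G$ consist of the $x_cn$ heaviest selected cells and the $y_cn$ lightest unselected cells. Then $G$ has odds at least $c_qx_c/y_c=\Gamma\lambda$, and $G^c$ has odds at most $\lambda/\Gamma$. So $D(q)\ge\phi(\lambda)$. As $C$ becomes dense, $\lambda\to1$ uniformly in $q$. ∎

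### Proof of Proposition 2

For $m,m'>0$, let $h(m,m')=mm'/(m+m')$ and

$$h_\zeta(m,m')=\min_{\lambda\in\mathcal T}\{(1-\lambda)^2m+\lambda^2m'\}.$$

With $\lambda_0=m/(m+m')$, the expression in braces equals $(m+m')[\lambda_0(1-\lambda_0)+(\lambda-\lambda_0)^2]$. The grid point nearest to $\lambda_0$ is within $\min\{\zeta/2,\lambda_0,1-\lambda_0\}$ of it, so it satisfies $(\lambda-\lambda_0)^2\le\zeta\lambda_0(1-\lambda_0)$. Therefore $h\le h_\zeta\le(1+\zeta)h$.

For $t,\varepsilon\in\mathcal T$, consider the system

$$q\in Q,\qquad|e_G(q,t)|\le\varepsilon\,h_\zeta\big(q(G),q(G^c)\big)+\zeta\,q(G)\quad\text{for every group }G.$$

It consists of polynomially many linear inequalities.

Let $q^*$ minimize $D$, and let $t\in\mathcal T$ be within $\zeta$ of $\mathrm{TPR}_{\mathcal X}(q^*)$. By (1), $q^*$ is feasible whenever $\varepsilon\ge D^*$. So the least $\hat\varepsilon\in\mathcal T$ for which some $t$ gives a feasible system satisfies $\hat\varepsilon\le D^*+\zeta$.

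Let $\hat q$ be a solution at $\hat\varepsilon$. For a group $G$, write $m=\hat q(G)$ and $m'=\hat q(G^c)$. Since $h(m,m')(1/m+1/m')=1$,

$$|\mathrm{TPR}_G-\mathrm{TPR}_{G^c}|\le\frac{|e_G|}m+\frac{|e_{G^c}|}{m'}\le(1+\zeta)\hat\varepsilon+2\zeta\le\hat\varepsilon+3\zeta.$$

Take $L=\hat\varepsilon-\zeta$. ∎

### Proof of Proposition 3

*Feasibility.* Let $q^*$ minimize $D$, and let $t\in\mathcal T$ be within $\zeta$ of its population rate. That rate is a weighted average of the rates of each attribute. So for $\varepsilon\ge\min\{1,D^*+\zeta\}$ there are $a_j\in[0,1]$ with

$$-(1-a_j)\varepsilon\,q^*(G)\le e_G(q^*,t)\le a_j\varepsilon\,q^*(G)\qquad(G\in\mathcal A_j).$$

For $a\in[0,1]$ and $\ell(G)\le m\le u(G)$, we have $am\le\min\{a\,u(G),\ m-(1-a)\ell(G)\}$. Applying this with $a=a_j$ and $a=1-a_j$ gives (2). The least $\hat\varepsilon\in\mathcal T$ for which some $P(t,\hat\varepsilon)$ is feasible is therefore at most $D^*+2\zeta$.

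*Quality of a solution.* Define the increasing concave function

$$f(a)=\frac{\Gamma a}{1+\kappa a}\quad(0\le a\le1),\qquad\text{so that}\qquad f(a)+f(1-a)\le2f(\tfrac12)=\frac{2\Gamma}{\Gamma+1}.\tag{3}$$

Let $\hat q$ be a solution at $\hat\varepsilon$. Fix $G\in\mathcal A_j$, and write $a=a_j$. By (2) and Assumption 2,

$$e_G\le\hat\varepsilon\,a\Gamma\ell(G),\qquad e_G\le\hat\varepsilon\big(\hat q(G)-(1-a)\ell(G)\big).$$

Multiply the first inequality by $1-a$ and the second by $a\Gamma$, and add. The terms in $\ell(G)$ cancel, leaving $(1+\kappa a)e_G\le\hat\varepsilon\,a\Gamma\hat q(G)$. That is, $\mathrm{TPR}_G-t\le\hat\varepsilon f(a)$. The second line of (2) gives $t-\mathrm{TPR}_G\le\hat\varepsilon f(1-a)$ in the same way.

By (3), $D(\hat q)\le\frac{2\Gamma}{\Gamma+1}\hat\varepsilon$. Take $L=\hat\varepsilon-2\zeta$. ∎

### Proof of Proposition 4

We use the following consequence of the PCP and parallel repetition theorems [13, 14].

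> **Label Cover.** For every $\xi>0$ there is an integer $R\ge2$ for which the following is NP-hard. The input is a bipartite graph $(V,V',E)$ with a map $\pi_e:[R]\to[R]$ for each edge. A labeling $\sigma:V\cup V'\to[R]$ satisfies $e=(v,v')$ if $\pi_e(\sigma(v))=\sigma(v')$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a fraction $\xi$.

**Constants.** With $f$ as in (3), we have $r<2f(\frac12)$. Choose $r'>r$ and $\gamma\in(0,\frac14)$ such that

$$f(z)+f(1-z)\ge r'\quad\text{whenever }|z-\tfrac12|\le2\gamma.\tag{4}$$

Take $\xi=\gamma/3$ and the corresponding $R$. Write $\Gamma=\alpha/\beta$ with positive integers $\alpha,\beta$. Let $N\ge\alpha$ be a large integer, chosen last, and put

$$\varepsilon=\frac{\kappa}{2N\Gamma},\qquad d=\frac{\varepsilon+N^{-2}}2.$$

All implied constants below depend only on $\Gamma$ and $R$. They do not depend on $N$ or on the graph.

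For a set of cells $G$, define its *signed mass* and its *balance* by

$$s(G)=q(G^1)-q(G\setminus G^1),\qquad b(G)=\frac{s(G)}{q(G)}=2\,\mathrm{TPR}_G-1.$$

The balances of the groups of attribute $j$ thus span an interval of length $2D_j$.

**Cells.** Introduce two symbols $\mathbf 0,\mathbf 1$, and a symbol $(v,S)$ for each vertex $v\in V\cup V'$ and each nonempty proper subset $S\subset[R]$. We use the conventions $(v,\emptyset)=\mathbf 0$ and $(v,[R])=\mathbf 1$.

Each symbol $y$ gets selected cells $y_0^+,\dots,y_N^+$ and unselected cells $y_0^-,\dots,y_N^-$. Let $n_0$ be the total number of these cells. Add a *ballast* of $M$ selected and $M$ unselected cells, where $M=\alpha N^2n_0$. Every cell has range $[1,\Gamma]$.

**Binary attributes.** Include $\{G,G^c\}$ for each of the following *test sets* $G$.

1. $\{y_i^+,y_j^-\}$, for each symbol $y$ and all $0\le i,j\le N$.
2. $\{\mathbf 0_1^+,\dots,\mathbf 0_\alpha^+,\mathbf 1_1^-,\dots,\mathbf 1_\beta^-\}$, and the same set with all signs reversed.
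3. $\{(v,S)_0^+,\ (v,S')_1^+,\ (v,S\cup S')_0^-,\ \mathbf 0_1^-\}$, for each vertex $v$ and all disjoint $S,S'\subseteq[R]$.
4. $\{(v,\pi_e^{-1}(c))_0^+,\ (v',\{c\})_0^-\}$, for each edge $e=(v,v')$ and each $c\in[R]$.

**Three-level attributes.** For a symbol $y=(v,S)$ other than $\mathbf 0$ and $\mathbf 1$, let $\bar y=(v,[R]\setminus S)$, and define

$$C_y=\{y_i^+,y_i^-:1\le i\le N\},\qquad K_y^+=C_y\cup\{y_0^+,\mathbf 0_0^-\},\qquad K_y^-=C_y\cup\{y_0^-,\mathbf 0_0^+\}.$$

The sets $K_y^+$ and $K_{\bar y}^-$ are disjoint. For each such $y$, include the attribute whose groups are $K_y^+$, $K_{\bar y}^-$ and the remaining cells.

The instance is homogeneous and has polynomial size. In each attribute, one group $W$ contains the whole ballast. If $b_0$ denotes the balance of the ballast, then for every $q\in Q$,

$$|b(W)-b_0|\le\frac{2\Gamma n_0}{2M}\le N^{-2}.\tag{5}$$

**Completeness.** Suppose $\sigma$ satisfies all edges. Call $(v,S)$ true if $\sigma(v)\in S$, so that $\mathbf 1$ is true and $\mathbf 0$ is false. Give mass $\Gamma$ to all cells of true symbols, and mass 1 to all other cells. Then $b_0=0$, and every test set has signed mass 0.

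If $y$ is false, then $b(K_y^\pm)=0$. If $y$ is true, then $b(K_y^\pm)=\pm\kappa/(2N\Gamma+\Gamma+1)$, which has absolute value at most $\varepsilon$. Exactly one of $y,\bar y$ is true. With (5), this gives $2D(q)\le\varepsilon+N^{-2}$, so $D^*\le d$.

**Soundness.** Suppose some $q\in Q$ has $D(q)\le rd$. Then any two balances within one attribute differ by at most $r\varepsilon+2N^{-2}=O(1/N)$. We construct a labeling that satisfies more than a fraction $\xi$ of the edges.

*Step 1: the test sets are nearly balanced.* By (5), each test set has $b(G)=b_0+O(1/N)$. The first set of type 2 has signed mass at least $\alpha-\beta\Gamma=0$, and its reversal has signed mass at most 0. Hence $b_0=O(1/N)$. Test sets have $O(1)$ cells, so each of them has $s(G)=O(1/N)$.

*Step 2: the symbols define approximate distributions.* Put $z(y)=(q_{y_0^+}-1)/\kappa\in[0,1]$. By the tests of type 1, every cell of $y$ has mass $1+\kappa z(y)+O(1/N)$.

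The first test of type 2 therefore has signed mass

$$\kappa\big[\alpha z(\mathbf 0)+\beta(1-z(\mathbf 1))\big]+O(1/N).$$

Both terms in the bracket are nonnegative, so $z(\mathbf 0)=O(1/N)$ and $z(\mathbf 1)=1-O(1/N)$.

Let $p_v(c)=z(v,\{c\})$ and $p_v(S)=\sum_{c\in S}p_v(c)$. Applying at most $R$ tests of type 3 gives, for all $S\subseteq[R]$,

$$z(v,S)=p_v(S)+O(1/N),\qquad\text{and in particular}\qquad p_v([R])=1+O(1/N).\tag{6}$$

The tests of type 4 then give, for every edge $e=(v,v')$ and label $c$,

$$p_{v'}(c)=p_v\big(\pi_e^{-1}(c)\big)+O(1/N).\tag{7}$$

*Step 3: no event has probability near one half.* Fix $y=(v,S)$ other than $\mathbf 0$ and $\mathbf 1$, and write $z=z(y)$. The set $C_y$ is a disjoint union of $N$ tests of type 1, so $s(C_y)=O(1)$. Moreover,

$$s(K_y^\pm)=s(C_y)\pm\kappa z+O(1/N),\qquad q(K_y^\pm)=2N(1+\kappa z)+O(1).$$

Consequently,

$$b(K_y^\pm)=\frac{s(C_y)\pm\kappa z}{2N(1+\kappa z)}+O(N^{-2}).$$

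The accumulated error $s(C_y)$ can be as large as the signal $\kappa z$. However, it cancels in the difference:

$$b(K_y^+)-b(K_y^-)=2\varepsilon f(z)+O(N^{-2}).$$

Now add the constraints from the attributes of $y$ and of $\bar y$:

$$\big[b(K_y^+)-b(K_{\bar y}^-)\big]+\big[b(K_{\bar y}^+)-b(K_y^-)\big]\le2r\varepsilon+4N^{-2}.$$

Regrouping and dividing by $2\varepsilon$ gives $f(z)+f(z(\bar y))\le r+O(1/N)$. By (6), $z(\bar y)=1-z+O(1/N)$, and $f$ is $\Gamma$-Lipschitz on $[0,1]$. For large $N$ we thus have $f(z)+f(1-z)<r'$. By (4), $|z-\frac12|>2\gamma$. Using (6) again, for large $N$,

$$|p_v(S)-\tfrac12|>\gamma\quad\text{for every vertex $v$ and every }S\subseteq[R].\tag{8}$$

The cases $S=\emptyset$ and $S=[R]$ follow directly from (6).

*Step 4: decoding.* The partial sums $p_v(\{1,\dots,c\})$ rise from 0 to $1+O(1/N)$. By (8), they skip the interval $[\frac12-\gamma,\frac12+\gamma]$. So every vertex has a label of mass greater than $2\gamma$.

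For $v\in V$, let $\sigma(v)$ be such a label. For $v'\in V'$, draw $\sigma(v')$ uniformly from the list $\{c:p_{v'}(c)\ge\gamma\}$. This list is nonempty, and for large $N$ it has at most $2/\gamma$ elements by (6).

For any edge $e=(v,v')$, equation (7) gives $p_{v'}(\pi_e(\sigma(v)))\ge2\gamma-O(1/N)\ge\gamma$ for large $N$. The edge is therefore satisfied with probability at least $\gamma/2$. Hence some labeling satisfies at least a fraction $\gamma/2>\xi$ of the edges.

All requirements on $N$ involve only $\Gamma$ and $r$, so $d$ is a constant. Satisfiable instances give $D^*\le d$, and instances of value at most $\xi$ give $D^*>rd$. ∎

### Proof of Proposition 5

A *fixed pair* $(m,m')$ means two new fixed cells: a selected one of mass $m$ and an unselected one of mass $m'$. Each attribute below has two named groups $G,H$ and a remainder. One sufficiently heavy fixed pair $(M,M)$, placed in every remainder, keeps the rates of all remainders as close to $1/2$ as we wish. We use the same letter for a free cell and for its mass.

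**(a)** We reduce from 3SAT. For each variable $i$, take selected cells $x_i,x_i',\bar x_i$ with range $[1,\Gamma]$. The cells $x_i$ and $\bar x_i$ represent its two literals. Put $\theta_\pm=(1\pm d)/2$, and let $c$ be a large rational constant.

In each attribute below, $\mathrm{TPR}_G\to\theta_+$ and $\mathrm{TPR}_H\to\theta_-$ uniformly on the box as $c\to\infty$. For large $c$ and $M$, all fixed masses are positive and the remainder's rate lies between these two rates. The disparity is then $\mathrm{TPR}_G-\mathrm{TPR}_H$.

Let $S$ be a set of at most three free cells, and let $h$ be a constant. Take $G$ to be $S$ together with a fixed pair $(c\theta_+-h,\ c\theta_-)$, and take $H$ to be a fixed pair $(\theta_-,\theta_+)$. The disparity is at most $d$ exactly when $q(S)\le h$. Exchanging $G$ with $H$ and $\theta_+$ with $\theta_-$ expresses $q(S)\ge h$.

Use these attributes to impose

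$$x_i+\bar x_i=x_i'+\bar x_i=1+\Gamma,$$

and to require that the three distinct literals of each clause have total mass at least $\Gamma+2$. In particular, $x_i=x_i'$.

It remains to force $x_i\in\{1,\Gamma\}$. Set

$$c'=\frac{c\,\theta_+}{\theta_-},\qquad g=\frac{d(c+1)(c+\Gamma)}{c'-c},\qquad g'=\frac{d(c'+1)(c'+\Gamma)}{c'-c},$$

so that $g/c\to\theta_-$ and $g'/c'\to\theta_+$. Let $G$ be $x_i$ with a fixed pair $(c-g,g)$, and let $H$ be $x_i'$ with a fixed pair $(c'-g',g')$. When $x_i=x_i'=x$, partial fractions give

$$\mathrm{TPR}_G-\mathrm{TPR}_H=\frac{g'}{x+c'}-\frac g{x+c}=d+\frac{d(x-1)(\Gamma-x)}{(x+c)(x+c')}.$$

On $[1,\Gamma]$ this is at most $d$ exactly at the endpoints. Reading mass $\Gamma$ as true, $D^*\le d$ if and only if the formula is satisfiable.

**(b)** We reduce from monotone 3SAT, which is NP-complete [19]. Here each clause has at most three literals, all positive or all negative. Represent the positive literal of variable $i$ by a selected cell $x_i$, and its negative literal by an unselected cell $\bar x_i$, both with range $[1,\Gamma]$. The attributes are as follows.

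- For each variable, $G$ is $x_i$ with a fixed unselected cell of mass 1, and $H$ is $\bar x_i$ with a fixed selected cell of mass 1.
- For each positive clause, $G$ is its literals with a fixed unselected cell of mass $\Gamma$, and $H$ is a single fixed selected cell.
- For each negative clause, we do the same with selected and unselected exchanged.

Choose $M$ so that all remainders have rates within $\zeta$ of $1/2$.

Given a satisfying assignment, give true literals mass $\Gamma$ and false literals mass 1. In every attribute, the rates of $G$ and $H$ both lie in $[\frac12,1]$ or both lie in $[0,\frac12]$. Thus $D^*\le\frac12+\zeta$.

Conversely, suppose $D(q)<1-3/\sqrt\Gamma$. Call a literal heavy if its mass is at least $\sqrt\Gamma$. If both literals of a variable were heavy, its attribute would have disparity at least $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)\ge1-2/\sqrt\Gamma$. If a positive clause had no heavy literal, it would have $\mathrm{TPR}_G\le3/\sqrt\Gamma$ and $\mathrm{TPR}_H=1$. Negative clauses are symmetric. All these cases are excluded, so the heavy literals extend to a satisfying assignment. ∎

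### Proof of Proposition 6

Rescale so that $u(\mathcal X)=1$, discard cells with $u_x=0$, and put $\gamma=\nu\zeta/4$. Let $\mathcal S$ consist of the sets $G$ and $G^1$ over all groups $G$.

A *move* chooses $S\in\mathcal S$ and a sign. For each $x\in S$, it replaces $q_x$ by the point of $[\ell_x,u_x]$ nearest to $q_x\pm\gamma u_x$. There are at most $4K$ moves. The candidates are the points reached from $\ell$ in at most $\lceil\gamma^{-2}\rceil$ moves.

Let $q^*$ minimize $D$, and let $\Phi(q)=\sum_x(q_x-q_x^*)^2/u_x$, which lies in $[0,1]$. If $|q(S)-q^*(S)|>\gamma$ for some $S\in\mathcal S$, the move on $S$ with the appropriate sign lowers $\Phi$ by more than $2\gamma^2-\gamma^2u(S)\ge\gamma^2$. So some candidate $q$ has $|q(S)-q^*(S)|\le\gamma$ for all $S\in\mathcal S$. For this candidate and every group $G$,

$$|\mathrm{TPR}_G(q)-\mathrm{TPR}_G(q^*)|=\frac{|q(G^1)-\mathrm{TPR}_G(q^*)\,q(G)|}{q(G)}\le\frac{2\gamma}\nu=\frac\zeta2.$$

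Hence $D(q)\le D^*+\zeta$, and we return the best candidate. ∎
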